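# Safe Policy Improvement with Baseline Bootstrapping: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the safe policy improvement theorem of Laroche, Trichelair and Tachet des Combes for the batch reinforcement learning algorithm $\Pi_b$-SPIBB. We show on two three-state examples that the theorem is false as published. We then give a one-page proof of a corrected version, for the same algorithm and the same maximum likelihood model. It assumes that the trajectories neither start nor stop in rarely visited non-terminal states, and it adds one term that is computable from the data. None of these changes can be omitted. The proof consists of a count of visits, one union bound and the Bellman equation. Finally, under the same assumptions, we recover the published inequality, constant included, in two cases: when the count threshold is large enough, and for every threshold when the algorithm bootstraps on the observed action frequencies.

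## 1. Introduction

A policy trained from a fixed dataset cannot be tested before deployment, so one would like a certificate that it is not much worse than the *baseline* it replaces. This is the problem of Safe Policy Improvement (SPI). Laroche et al. (2019) address it with Baseline Bootstrapping (SPIBB), in which the trained policy must copy the baseline on the state-action pairs seen fewer than $N_\wedge$ times. Their main result, Theorem 2, asserts that the true gain over the baseline is at least the estimated gain, minus an error of order $N_\wedge^{-1/2}$.

Their proof passes to a semi-MDP whose options follow the baseline through the poorly sampled pairs. Our aim is a simpler proof. The statement cannot be proved in its published generality, because it is false. We therefore prove a corrected statement and show why each correction is needed.

Section 2 states the results and the idea behind them: in the estimated model, a bootstrapped policy can reach a rare state only with small probability, provided that the baseline matches the observed action frequencies. Section 3 gives the counterexamples and locates the gaps in the published argument. Section 4 concludes. The appendix contains the proofs, with the main one in Appendix A.2. The only concentration result they use is Hoeffding's lemma.

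## 2. SPI with Baseline Bootstrapping

The environment is a finite MDP $M^*=\langle\mathcal X,\mathcal A,R^*,P^*,\gamma\rangle$, with $\gamma\in[0,1)$ and initial state $x_0$. Rewards may be random, and $R^*$ is their mean. Terminal states, if any, are known and have value 0. We assume $|\mathcal A|\ge2$, since otherwise there is only one policy. We write $V^\pi_M$ and $Q^\pi_M$ for the value functions, $\rho(\pi,M)=V^\pi_M(x_0)$ for the performance, and
$$G(\pi,M)=\rho(\pi,M)-\rho(\pi_b,M)$$
for the gain over the baseline $\pi_b$.

The dataset $\mathcal D=\langle x_j,a_j,r_j,x'_j\rangle_{j\ge1}$ consists of finitely many finite trajectories. The choice of $(x_j,a_j)$ and the decision to stop may depend on the past. Given the past and $(x_j,a_j)$, the pair $(r_j,x_j')$ is drawn from $M^*$. We say that $\mathcal D$ is *collected with the baseline* if, given the past and $x_j$, the action $a_j$ is drawn from $\pi_b(\cdot|x_j)$. All probabilities are over $\mathcal D$.

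Let $N(x,a)$ be the counts and $N(x)=\sum_aN(x,a)$. The observed action frequencies are $\widehat\pi_b(a|x)=N(x,a)/N(x)$, taken uniform when $N(x)=0$. Let $\widehat M=\langle\mathcal X,\mathcal A,\widehat R,\widehat P,\gamma\rangle$ be the maximum likelihood MDP.

As in Laroche et al. (2019), $V_{max}$ bounds the absolute value of the return in $M^*$, whatever the starting state and the actions. On unseen pairs, $\widehat M$ may be completed in any way that keeps its $Q$-values in $[-V_{max},V_{max}]$. If rewards are bounded by $R_{max}$, then $V_{max}=R_{max}/(1-\gamma)$ meets both requirements.

### 2.1 The published guarantee

Fix $\delta\in(0,1)$ and an integer $N_\wedge\ge1$, and set
$$L=\log\frac{2|\mathcal X||\mathcal A|2^{|\mathcal X|}}{\delta},\qquad \epsilon=\sqrt{\frac{2L}{N_\wedge}}.$$
The bootstrapped set is $\mathfrak B=\{(x,a):N(x,a)<N_\wedge\}$, and $\Pi_b$ is the set of policies that agree with $\pi_b$ on $\mathfrak B$. The algorithm $\Pi_b$-SPIBB runs policy iteration over $\Pi_b$ in $\widehat M$ and returns an optimal policy $\pi^\odot$.

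Theorem 2 of Laroche et al. (2019) asserts that, with probability at least $1-\delta$,
$$G(\pi^\odot,M^*)\ \ge\ G(\pi^\odot,\widehat M)-\frac{4\epsilon V_{max}}{1-\gamma}.\tag{1}$$

Call a non-terminal state *rare* if $N(x)<N_\wedge$. We use two conditions that can be read off the dataset:

- **(C1)** $N(x_0)\ge N_\wedge$.
- **(C2)** No trajectory ends in a rare state.

Both hold automatically for a dataset of at least $N_\wedge$ episodes, each run from $x_0$ to termination.

### 2.2 Proof methodology

The usual simulation lemma (Kearns & Singh, 2002) bounds the largest value error by the largest one-step error divided by $1-\gamma$. This is useless here, because the one-step error on a bootstrapped pair can be of order $V_{max}$.

We replace the maximum over states by a maximum over averages, in which a state $x$ may receive weight at most $N(x)/N_\wedge$. A well-visited state may carry all the weight, so these averages still control its value error.

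The trajectories leave each rare state at least as often as they enter it. The empirical dynamics therefore preserve this family of averages (Lemma 1). Each average spreads over enough samples to concentrate (Lemma 2). The usual simulation argument then applies.

### 2.3 $\Pi_b$-SPIBB

Let $d(x)$ be the $\ell_1$ distance between $\pi_b(\cdot|x)$ and $\widehat\pi_b(\cdot|x)$ after merging the non-bootstrapped actions into one:
$$d(x)=\sum_{a:(x,a)\in\mathfrak B}\big|\pi_b(a|x)-\widehat\pi_b(a|x)\big|+\Big|\sum_{a:(x,a)\notin\mathfrak B}\big(\pi_b(a|x)-\widehat\pi_b(a|x)\big)\Big|.$$
The *mismatch* $\kappa$ is the mean of the $N_\wedge$ largest terms of the list $(d(x_j))_{j\ge1}$, padded with zeros if necessary. It is computable from $\mathcal D$ and $\pi_b$.

**Theorem 1 (Safe policy improvement).** *With probability at least $1-\delta$, if (C1) and (C2) hold, then every $\pi\in\Pi_b$ satisfies*
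$$G(\pi,M^*)\ \ge\ G(\pi,\widehat M)-\frac{(3\epsilon+4\kappa)V_{max}}{1-\gamma}.$$
*In particular, this gives (1) whenever $\kappa\le\epsilon/4$.*

Theorem 1 holds whichever policy collected the data. When that policy is the baseline, the mismatch can be eliminated from the statement.

**Theorem 2 (The published constant).** *Let $\mathcal D$ be collected with the baseline, and set*
$$c=\begin{cases}4&\text{if }200\,|\mathcal A|^{3/2}\epsilon\le1-\gamma,\\ 3+8\sqrt{|\mathcal A|}&\text{otherwise.}\end{cases}$$
*With probability at least $1-\delta$, if (C1) and (C2) hold, then every $\pi\in\Pi_b$ satisfies*
$$G(\pi,M^*)\ \ge\ G(\pi,\widehat M)-\frac{c\,\epsilon V_{max}}{1-\gamma}.$$

Inequality (1) is trivial when $\epsilon\ge1-\gamma$. Theorem 2 thus gives it exactly once $N_\wedge$ exceeds the trivial range by a factor that depends only on $|\mathcal A|$. We have not optimized this factor. Section 3.2 shows that a constant valid for all $N_\wedge$ must be at least of order $\sqrt{|\mathcal A|/\log|\mathcal A|}$.

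Condition (C1) is needed only to take credit for the estimated gain.

**Corollary 1 (Arbitrary initial state).** *For $\pi=\pi^\odot$, the bounds of Theorems 1 and 2 hold without (C1) if $G(\pi^\odot,\widehat M)$ is replaced by 0.*

### 2.4 $\widehat\Pi_b$-SPIBB

Simão et al. (2020) proposed running SPIBB with $\widehat\pi_b$ in place of $\pi_b$. Let $\widehat\Pi_b$ be the set of policies that agree with $\widehat\pi_b$ on $\mathfrak B$. For this variant the published bound holds against the true baseline for every $N_\wedge$ and every $|\mathcal A|$, even with constant 3.

**Theorem 3 (Observed frequencies).** *Let $\mathcal D$ be collected with the baseline. With probability at least $1-\delta$, if (C1) and (C2) hold, then every $\pi\in\widehat\Pi_b$ satisfies*
$$\rho(\pi,M^*)-\rho(\pi_b,M^*)\ \ge\ \rho(\pi,\widehat M)-\rho(\widehat\pi_b,\widehat M)-\frac{3\epsilon V_{max}}{1-\gamma}.$$

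### 2.5 Other related works

Petrik et al. (2016) treat the case where every pair is well sampled. Wienhöft et al. (2023) adapt the semi-MDP argument to obtain a smaller $\epsilon$. The closest attempt at a simpler proof is that of Engelen et al. (2026, Theorem 3.1), who describe an argument without semi-MDPs and state a tighter bound. We compare with their statement only, not with the details of their proof. The last two statements keep the estimated gain, place no condition on $x_0$, and have an error that vanishes as $N_\wedge\to\infty$. The example of Section 3.1 therefore applies to them as well.

Scholl et al. (2022) refute an assumption in the analysis of Soft-SPIBB, but take the guarantee for $\Pi_b$-SPIBB as established. Simão et al. (2020) also use it as an input. For $n$ trajectories they add a term growing as $\sqrt{|\mathcal X||\mathcal A|/n}$, which Theorem 3 does not need.

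Our tools are classical. Measuring errors against a measure that the dynamics preserve is the idea behind the analysis of temporal-difference learning by Tsitsiklis & Van Roy (1997). Lemma 1 is a form of the fact that doubly substochastic matrices do not increase the sum of the $k$ largest entries of a nonnegative vector (Marshall et al., 2011). Lemma 2 combines a reduction to the vertices of a box, as in Weissman et al. (2003), with a union bound weighted by description length, in the spirit of Blumer et al. (1987).

## 3. SPIBB Counterexamples

Both examples have three states, $x_0$, $y$ and a terminal state, with $\gamma=\frac12$ and $V_{max}=1$. The data are collected with the baseline. The error term in (1) equals $8\epsilon$. Fix any $\delta\in(0,1)$.

### 3.1 May the initial state be rare?

Take two actions and $p\in(\delta,1)$.

- In $x_0$, both actions pay 0 and lead to $y$ with probability $p$. Otherwise they terminate. The baseline plays action 1.
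- In $y$, action 1 pays $\frac12$ and action 2 pays $-\frac12$. Both terminate with probability $q>0$ and otherwise stay in $y$. The baseline is uniform.

The dataset is one complete episode, and $N_\wedge\ge2$. Consider the event that the episode enters $y$ and plays each action there at least $N_\wedge$ times. Its probability tends to $p$ as $q\to0$.

On this event the baseline has value 0 in both $M^*$ and $\widehat M$. Every policy has true gain at most $p/2$. In $\widehat M$, however, $y$ is reached with certainty, and the termination probability $\widehat q$ of action 1 in $y$ is at most $1/N_\wedge$. Always playing action 1 is allowed in $\Pi_b$ and has estimated gain $\frac1{2(1+\widehat q)}$. Hence
$$G(\pi^\odot,\widehat M)-G(\pi^\odot,M^*)\ \ge\ \tfrac12\big(1-p-1/N_\wedge\big).$$

Choose $N_\wedge$ so large that the right side exceeds $8\epsilon$. Then choose $q$ so small that the event has probability greater than $\delta$. This contradicts (1).

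On this event (C2) holds and $\kappa=0$, so (C1) cannot be dropped from Theorem 1. No policy in $\Pi_b$ plays an unseen pair, so the example does not depend on how $\widehat M$ is completed.

### 3.2 Does the bound scale to many actions?

Suppose that unseen pairs receive either a fixed value $Q_0\in[-1,1]$ or a self-loop with reward 0. In the first case choose $s\in\{-1,1\}$ with $sQ_0\le0$. In the second take $s=1$. Let $|\mathcal A|=16N_\wedge$.

- In $x_0$, action 1 pays 0 and leads to $y$. Every other action pays $s/4$ and terminates. The baseline is uniform on actions 1 and 2.
- In $y$, every action pays $s$ and terminates. The baseline is uniform on $\mathcal A$.

The dataset has $4N_\wedge$ complete episodes, so (C1) and (C2) hold. By Hoeffding's inequality, neither $(x_0,1)$ nor $(x_0,2)$ is bootstrapped, except with probability at most $2e^{-N_\wedge/2}$.

A fraction $f\le\frac14$ of the actions is seen in $y$. For every $\pi\in\Pi_b$, the number $sV^\pi_{\widehat M}(y)$ equals $f+(1-f)sQ_0$ under the first convention and $2f/(1+f)$ under the second. Both are below $\frac12$. Thus
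$$sQ^\pi_{\widehat M}(x_0,1)<\tfrac14=sQ^\pi_{\widehat M}(x_0,2),\qquad\text{whereas}\qquad sQ^\pi_{M^*}(x_0,1)=\tfrac12>\tfrac14=sQ^\pi_{M^*}(x_0,2).$$
The algorithm picks the worse of the two actions. So $G(\pi^\odot,M^*)=-\frac18$, while $G(\pi^\odot,\widehat M)\ge0$. Yet
$$8\epsilon=8\sqrt{\frac{2\log(768N_\wedge/\delta)}{N_\wedge}}\longrightarrow0.$$

Therefore (1) fails with probability tending to 1, even if the estimated gain is dropped. For instance, $N_\wedge=10^6$ and $\delta=0.05$ certify a loss below $0.055$, and the true loss is $0.125$.

The term in $\kappa$ thus cannot be dropped from Theorem 1. Moreover, any constant replacing 4 in (1) must here be at least $1/(16\epsilon)$, which is of order $\sqrt{|\mathcal A|/\log|\mathcal A|}$.

Finally, keep only two actions and cut every trajectory after one step. Then $f=0$ and the same loss occurs, although (C1) holds and $\kappa=0$. So (C2) cannot be dropped either.

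### 3.3 Where does the published proof break?

There are two gaps, both in Lemma 2 of Laroche et al. (2019).

First, the error bound for well-sampled options is also applied to the starting option, which is subject to no count condition. Section 3.1 exploits this.

Second, their concentration bound concerns averages over recorded executions of an option. It is applied to the option as simulated in $\widehat M$ with the probabilities $\pi_b$. These are different estimators, since the second can put most of its weight on actions that were never recorded. Section 3.2 exploits this.

## 4. Conclusion and Future Work

The SPIBB guarantee needs conditions on where the trajectories start and stop, and it must account for the mismatch between the baseline and its observed frequencies. With these corrections it has a short proof in the original MDP. The published constant is recovered for large thresholds, and for all thresholds when bootstrapping on the observed frequencies. We do not know the smallest power of $|\mathcal A|$ that can replace $3/2$ in Theorem 2.

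## A. Theory Complements

### A.1 Notations for the proofs

Rescale the rewards so that $V_{max}=1$. Write $m=N_\wedge$, $k=|\mathcal X|$ and $A=|\mathcal A|$. Then $L/m=\epsilon^2/2$ and $e^L\ge8$. The bracket $\langle\cdot,\cdot\rangle$ is the usual scalar product, over states or over pairs.

**One-step errors.** Let $\mathcal V$ be the box $\prod_x[\min_\pi V^\pi_{M^*}(x),\max_\pi V^\pi_{M^*}(x)]$, where $\pi$ ranges over all policies. It does not depend on the data and has at most $2^k$ vertices. For $v\in\mathcal V$, define on seen pairs
$$e_v=(R^*+\gamma P^*v)-(\widehat R+\gamma\widehat Pv),$$
and set $e_v=0$ on unseen pairs.

Each $r_j+\gamma V^\pi_{M^*}(x_j')$ is a conditional expectation of a return. Hence $r_j+\gamma v(x_j')\in[-1,1]$ for all $v\in\mathcal V$.

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E\,e^{t(\mathbb EY-Y)}\le e^{t^2/2}$ for $Y\in[-1,1]$ and $t\in\mathbb R$. Apply it conditionally to each $Y=r_j+\gamma v(x_j')$. For fixed $v\in\mathcal V$ and $\theta:\mathcal X\times\mathcal A\to\mathbb R$, the exponential below is then a nonnegative supermartingale as transitions are added. Therefore
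$$\mathbb E\exp\sum_{x,a}N(x,a)\Big(\theta(x,a)e_v(x,a)-\tfrac12\theta(x,a)^2\Big)\le1.\tag{2}$$

**Policies.** A policy $\pi\in\Pi_b$ can be played as follows. Draw an action from $\pi_b(\cdot|x)$ and keep it if it is bootstrapped. Otherwise, replace it by a draw from a suitable distribution on the non-bootstrapped actions of $x$. Let $\bar\pi$ be the same procedure with the first draw taken from $\widehat\pi_b$. Then
$$\bar\pi=\widehat\pi_b\ \text{ on }\mathfrak B,\qquad \|\pi(\cdot|x)-\bar\pi(\cdot|x)\|_1=d(x).$$

**Covered measures.** A nonnegative measure $\nu$ on the non-terminal states is *covered* if its mass is at most 1 and $\nu(x)\le N(x)/m$ for all $x$. Sharing $\nu(x)$ equally among the visits to $x$ gives each sample a weight of at most $1/m$. Hence $\langle\nu,d\rangle\le\kappa$.

Given $\nu$ and $\pi\in\Pi_b$, put
$$\omega(x,a)=\nu(x)\bar\pi(a|x),\qquad \nu'(y)=\sum_{x,a}\omega(x,a)\widehat P(y|x,a)\quad(y\text{ non-terminal}).$$

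### A.2 Safe policy improvement of $\Pi_b$-SPIBB

**Lemma 1 (Coverage is preserved).** *If $\nu$ is covered, then $\omega(x,a)\le N(x,a)/m$ for all pairs. Under (C2), $\nu'$ is covered too.*

*Proof.* Both $\omega$ and $\nu'$ have mass at most 1. This settles the non-bootstrapped pairs and the non-rare states. On $\mathfrak B$, we have $\omega(x,a)=\nu(x)\widehat\pi_b(a|x)\le N(x,a)/m$.

It follows that $m\nu'(y)\le\sum_{x,a}N(x,a)\widehat P(y|x,a)$, which is the number of recorded arrivals in $y$. If $y$ is rare, (C2) says that each arrival is followed by a departure. So this number is at most $N(y)$. ∎

**Lemma 2 (Covered averages concentrate).** *There is an event of probability at least $1-0.81\delta$, defined without reference to the baseline, on which*
$$|\langle\omega,e_v\rangle|\le\tfrac32\epsilon$$
*for all $v\in\mathcal V$, all $\pi\in\Pi_b$ and all covered $\nu$.*

*Proof.* Let $\lambda=\frac32\epsilon$. The event is that, for both signs, every vertex $v$ of $\mathcal V$, every $T\subseteq\mathcal X$ and every $J\subseteq\mathcal X\times\mathcal A$,
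$$\sum_{(x,a)\in J}N(x,a)\Big(\pm\lambda e_v(x,a)-\tfrac12\lambda^2\Big)\le\tfrac94L+\big(|J\,\triangle\,(T\times\mathcal A)|-2\big)\log(kA).\tag{3}$$
By (2), Markov's inequality and a union bound, it fails with probability at most
$$2\cdot4^k\Big(1+\frac1{kA}\Big)^{kA}(kA)^2e^{-9L/4}\ \le\ \frac e2\,\delta^2e^{-L/4}\ \le\ 0.81\,\delta.$$
The left side of (3) is affine in $v$, so on this event (3) holds throughout $\mathcal V$.

Let $u(x)=m\nu(x)/N(x)$, with $u(x)=0$ if $N(x)=0$. Let $w(x,a)=u(x)$ on $\mathfrak B$, and $w(x,a)=m\omega(x,a)/N(x,a)$ elsewhere. Both functions take values in $[0,1]$, and $w(x,a)N(x,a)=m\omega(x,a)$ for every pair. Since $N(x,a)\ge m$ off $\mathfrak B$,
$$\sum_{x,a}|w(x,a)-u(x)|\ \le\sum_{(x,a)\notin\mathfrak B}\big(w(x,a)+u(x)\big)\frac{N(x,a)}m\ \le\ \sum_{x,a}\omega(x,a)+\sum_x\nu(x)\ \le\ 2.$$

Take $J=\{w>t\}$ and $T=\{u>t\}$ in (3), and integrate over $t\in[0,1]$. The size of the symmetric difference integrates to $\sum|w-u|\le2$. Thus $m\langle\omega,\pm\lambda e_v-\frac12\lambda^2\rangle\le\frac94L$, and
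$$|\langle\omega,e_v\rangle|\le\frac\lambda2+\frac{9L}{4\lambda m}=\frac32\epsilon.\qquad∎$$

**Proof of Theorem 1.** Work on the event of Lemma 2 and assume (C2). For $\pi\in\Pi_b$, let
$$v=V^\pi_{M^*},\qquad \Delta=V^\pi_{M^*}-V^\pi_{\widehat M},\qquad D=Q^\pi_{M^*}-Q^\pi_{\widehat M},\qquad \mathcal E=\max_{\nu\text{ covered}}|\langle\nu,\Delta\rangle|.$$
We have $|D|\le2$ and $\Delta(x)=\sum_a\pi(a|x)D(x,a)$. On seen pairs, the Bellman equations give $D=e_v+\gamma\widehat P\Delta$. For covered $\nu$, Lemma 1 shows that $\omega$ vanishes on unseen pairs. Hence
$$\langle\nu,\Delta\rangle=\langle\omega,e_v\rangle+\gamma\langle\nu',\Delta\rangle+\sum_{x,a}\nu(x)\big(\pi(a|x)-\bar\pi(a|x)\big)D(x,a).\tag{4}$$

In absolute value, the first term is at most $\frac32\epsilon$ by Lemma 2. The second is at most $\gamma\mathcal E$ by Lemma 1. The third is at most $2\langle\nu,d\rangle\le2\kappa$. Maximizing over $\nu$ gives
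$$(1-\gamma)\,\mathcal E\le\tfrac32\epsilon+2\kappa.\tag{5}$$

Under (C1), the point mass at $x_0$ is covered, so $|\rho(\pi,M^*)-\rho(\pi,\widehat M)|\le\mathcal E$. Apply this to $\pi$ and to $\pi_b\in\Pi_b$, and add the two bounds. ∎

### A.3 The published constant

Let $\mu(x,a)=N(x)\pi_b(a|x)$, and write $z^+=\max(z,0)$.

**Lemma 3 (Action counts).** *Let $\mathcal D$ be collected with the baseline, and fix $\eta\in(0,\frac12]$. Define $h=(|\mu-N|-\eta N)^+$ on pairs. With probability at least $1-\delta/256$,*
$$\frac1m\sum_{x,a}h(x,a)\le\frac{A\epsilon^2}\eta.$$

*Proof.* Fix $\theta\in\{-\eta,0,\eta\}^{\mathcal X\times\mathcal A}$ and let $t_j=\sum_a\pi_b(a|x_j)\theta(x_j,a)$. Given the past and $x_j$, the factor $(1+\theta(x_j,a_j))e^{-t_j}$ has mean $(1+t_j)e^{-t_j}\le1$. So the product of these factors has mean at most 1.

Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, the logarithm of this product is at least
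$$\sum_{x,a}\big(\theta\,(N-\mu)-\theta^2N\big).$$
By Markov's inequality and a union bound, this sum is at most $2AL$ for all $\theta$, except with probability $3^{kA}e^{-2AL}\le\delta/256$. Its maximum over $\theta$ is $\eta\sum h$, and $2AL/m=A\epsilon^2$. ∎

**Proof of Theorem 2.** As in the last step of Theorem 1, it suffices to show under (C2) that $(1-\gamma)\mathcal E\le c\epsilon/2$ for every $\pi\in\Pi_b$. We work on the events of Lemmas 2 and 3, with $\eta$ chosen below. At each visited state, the definition of $h$ gives
$$|\pi_b(a|x)-\widehat\pi_b(a|x)|\le\eta\,\widehat\pi_b(a|x)+\frac{h(x,a)}{N(x)}.\tag{6}$$

*The constant $3+8\sqrt A$.* If $\sqrt A\,\epsilon>\frac12$, the claim follows from $\mathcal E\le2$. Otherwise take $\eta=\sqrt A\,\epsilon$. Summing (6) over actions gives $d(x)\le\eta+\sum_ah(x,a)/N(x)$. Hence
$$\kappa\le\eta+\frac1m\sum_{x,a}h(x,a)\le2\sqrt A\,\epsilon,$$
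and (5) proves the claim.

*The constant 4.* Take $\eta=(1-\gamma)/(20\sqrt A)$. We sharpen the bound on the third term of (4), using the fact that $D$ is small on average.

Let $\beta=2\sqrt A\,\epsilon$. Apply (2) and Markov's inequality to every vertex of $\mathcal V$ and every $\theta\in\{-\beta,0,\beta\}^{\mathcal X\times\mathcal A}$. Except with probability $2^k3^{kA}e^{-4AL}\le\delta/256$, all the exponents in (2) are at most $4AL$. This extends to all $v\in\mathcal V$ by affinity. Maximizing over $\theta$ gives
$$\sum_{x,a}N(x,a)\big(\beta|e_v(x,a)|-\tfrac12\beta^2\big)^+\le4AL.$$
Since $\omega\le N/m$ and $\omega$ has mass at most 1,
$$\langle\omega,|e_v|\rangle\le\frac\beta2+\frac{4AL}{\beta m}=2\sqrt A\,\epsilon.$$

The restrictions of $\nu'$ to $\{\Delta>0\}$ and to $\{\Delta<0\}$ are covered, so $\langle\nu',|\Delta|\rangle\le2\mathcal E$. As $D=e_v+\gamma\widehat P\Delta$ on the support of $\omega$, we get
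$$\langle\omega,|D|\rangle\le2\sqrt A\,\epsilon+2\mathcal E.$$

The distributions $\pi(\cdot|x)$ and $\bar\pi(\cdot|x)$ are the images of $\pi_b(\cdot|x)$ and $\widehat\pi_b(\cdot|x)$ under the same stochastic matrix. By (6), $|\pi(\cdot|x)-\bar\pi(\cdot|x)|$ is therefore at most $\eta\bar\pi(\cdot|x)$ plus a nonnegative vector of mass $\sum_ah(x,a)/N(x)$. So the third term of (4) has absolute value at most $\eta\langle\omega,|D|\rangle+\frac2m\sum h$. Consequently,
$$(1-\gamma)\mathcal E\ \le\ \frac32\epsilon+\eta\big(2\sqrt A\,\epsilon+2\mathcal E\big)+\frac{2A\epsilon^2}\eta\ \le\ \frac32\epsilon+\frac\epsilon{10}+\frac{(1-\gamma)\mathcal E}{10}+\frac\epsilon5,$$
where the last step uses $200A^{3/2}\epsilon\le1-\gamma$. This rearranges to $(1-\gamma)\mathcal E\le2\epsilon$.

In either case, the failure probability is at most $(0.81+2/256)\delta<\delta$. ∎

### A.4 Arbitrary initial state and observed frequencies

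**Proof of Corollary 1.** The bounds on $\mathcal E$ did not use (C1). They bound $|V^\pi_{M^*}(x)-V^\pi_{\widehat M}(x)|$ at every non-rare state, for all $\pi\in\Pi_b$. Let $b$ denote the bound in question.

When policy iteration stops, $\pi^\odot$ is greedy within $\Pi_b$, so
$$V^{\pi^\odot}_{\widehat M}(x)\ge\sum_a\pi_b(a|x)Q^{\pi^\odot}_{\widehat M}(x,a).$$
Iterating gives $V^{\pi^\odot}_{\widehat M}\ge V^{\pi_b}_{\widehat M}$. Hence $V^{\pi^\odot}_{M^*}-V^{\pi_b}_{M^*}\ge-2b$ at every non-rare state.

In a rare state all actions are bootstrapped. The two policies therefore agree until the first time $\tau$ at which the current state $X_\tau$ is not rare. Thus
$$G(\pi^\odot,M^*)=\mathbb E\Big[\mathbf 1_{\tau<\infty}\,\gamma^\tau\big(V^{\pi^\odot}_{M^*}-V^{\pi_b}_{M^*}\big)(X_\tau)\Big]\ge-2b.\qquad∎$$

**Proof of Theorem 3.** The event (3) does not involve the baseline, and the rest of Appendix A.2 is deterministic. We may therefore apply (5) with $\widehat\pi_b$ as the baseline, for which $\kappa=0$. For every $\pi\in\widehat\Pi_b$, this gives
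$$\rho(\pi,\widehat M)-\rho(\pi,M^*)\le\frac{3\epsilon}{2(1-\gamma)}.\tag{7}$$

It remains to compare with the true baseline. Let $v=V^{\pi_b}_{M^*}$, and let $g(x)$ be the mean of $v(x_j)-r_j-\gamma v(x_j')$ over the visits to $x$, or 0 if there are none. Given the past and $x_j$, each of these terms is centred and lies in an interval of length 2.

Let $\lambda=\frac32\epsilon$. The argument for (2) and a union bound give
$$\sum_{x\in T}N(x)\big(\lambda g(x)-\tfrac12\lambda^2\big)\le\tfrac94L\qquad\text{for all }T\subseteq\mathcal X,$$
except with probability $2^ke^{-9L/4}\le\delta/32$. Integrating over $T=\{u>t\}$ as in Lemma 2 yields $\langle\nu,g\rangle\le\frac32\epsilon$ for every covered $\nu$.

Now let $\Delta=v-V^{\widehat\pi_b}_{\widehat M}$, and form $\nu'$ with $\bar\pi=\widehat\pi_b$. The Bellman equation in $\widehat M$ gives
$$\langle\nu,\Delta\rangle=\langle\nu,g\rangle+\gamma\langle\nu',\Delta\rangle.$$
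Maximizing over covered $\nu$, and using Lemma 1 and (C1), we obtain
$$\rho(\pi_b,M^*)-\rho(\widehat\pi_b,\widehat M)\le\frac{3\epsilon}{2(1-\gamma)}.$$
Adding this to (7) proves the theorem, with failure probability at most $(0.81+1/32)\delta<\delta$. ∎
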